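# Isolated extreme functions and the universality of parametric cutting plane theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** By encoding polynomial inequalities in sums of corners of a graph, we show that every compact basic semialgebraic set defined over $\mathbb Q$ occurs as an open and closed part of the space of extreme Gomory–Johnson functions with a bounded number of breakpoints. In particular, every real number field is generated by the breakpoints of an isolated extreme function.

## 1 Introduction

Many cutting planes begin life as examples. A computer finds an inequality, its numbers are replaced by letters, and the example becomes a theorem about a family.

Köppe and Zhou [9] proposed to automate this passage for the cut-generating functions of Gomory and Johnson [5]. A search on rational grids [8] had produced many "sporadic" extreme functions, belonging to no known family. Their plan is to introduce parameters for the breakpoints and values of such a function, eliminate some of them using the equations that it satisfies, and compute the region where the resulting rational family is extreme. In the example that they work out, one equation appears, it can be solved rationally, and the region is a polytope.

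Here we ask how much of this was luck: *what can the family of all extreme functions through a given one look like?* It might be a single point. It might have no rational parametrization. It might avoid every grid, so that no grid search would meet it.

Earlier results on the complexity of extreme functions do not decide these questions. The number of slopes is unbounded [1]. The extremality of `bhk_irrational` depends on the linear independence of certain parameters over $\mathbb Q$ [2], but that function moves in a family with several free parameters. The theory in [7] describes the perturbations of one function, rather than the extreme functions near it. For rational right-hand sides, extreme functions are dense among the continuous minimal functions [4], so the number of breakpoints must be bounded for our question to make sense. Apart from `gmic`, the only minimal function with two breakpoints, we know of no earlier isolated example.

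We show that all three possibilities occur, and that the family can be any compact set defined by weak polynomial inequalities over $\mathbb Q$. The model for this statement is Mnëv's universality theorem [10]; see also [11]. From that tradition we borrow the simulation of arithmetic by geometric constructions, which goes back to von Staudt. The view of additivity as vector addition on the graph comes from [6], and our bump perturbations are simple cases of the equivariant perturbations of [2].

Mnëv's theorem holds up to stable equivalence, which permits additional free parameters. That would not suffice for isolated functions. Most of our work goes into leaving no free parameter, and into showing that extremality alone forces nearby functions to obey our equations.

## 2 The Gomory–Johnson model

Fix $f\in(0,1)$. A function $\pi\colon\mathbb R\to\mathbb R_+$ is *valid* if $\sum_r\pi(r)y(r)\ge1$ for every finitely supported $y\colon\mathbb R\to\mathbb Z_+$ with $\sum_r r\,y(r)\equiv f\pmod 1$. It is *minimal* if it is pointwise minimal among valid functions, and *extreme* if it is not the midpoint of two other valid functions. By [5], a nonnegative $\pi$ is minimal exactly when it is periodic modulo $1$, vanishes at $0$, is subadditive, and satisfies $\pi(x)+\pi(f-x)=1$.

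We consider continuous piecewise linear minimal functions and speak of the *vertices* and *edges* of their graphs. Put $u=(1,0)$ and $P=(f,1)$. The epigraph is closed under addition, and the graph contains the *mirror image* $P-Z$ of each of its points $Z$. Given symmetry, subadditivity says that $\pi(x)+\pi(y)+\pi(z)\ge1$ whenever $x+y+z\equiv f$. Three points of the graph with sum $P$ modulo $u$ form an *additive triple*.

A *perturbation* of $\pi$ is a function $\varphi$ such that $\pi\pm\varphi$ are minimal. We also regard $\varphi$ as a function on the graph of $\pi$. We use three standard facts; see [3].

- **(F1)** $\pi$ is extreme if and only if its only perturbation is $0$. Every perturbation sums to zero over every additive triple.
- **(F2)** If a periodic continuous piecewise linear $\varphi$ vanishes at $0$ and sums to zero over every additive triple, then a small positive multiple of $\varphi$ is a perturbation.
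- **(F3)** (Interval Lemma.) If $\pi(x)+\pi(y)=\pi(x+y)$ on a product $U\times V$ of nondegenerate compact intervals, then every perturbation is affine, with one common slope, on $U$, $V$ and $U+V$.

Call $\pi$ *taut* if no nonzero piecewise linear perturbation vanishes at all breakpoints of $\pi$. Extreme functions are taut.

## 3 Parametric families that cannot be extended

Let $\mathcal E_n(f)$ be the set of continuous piecewise linear extreme functions with at most $n$ breakpoints in $[0,1)$, with the uniform metric.

**Theorem 3.1.** *Let $f=1/19$. Let $S=\{t\in\mathbb R^d: p_1(t)\ge0,\dots,p_m(t)\ge0\}$ be nonempty and compact, where $p_i\in\mathbb Z[t]$. There are an integer $n$ and extreme functions $\pi_t$, $t\in S$, each with exactly $n$ breakpoints, such that:*

1. *The breakpoints of $\pi_t$ and its values at them are polynomials in $t$ with rational coefficients. Among the breakpoints are $c_i+ct_i$, $i=1,\dots,d$, with $c_i\in\mathbb Q$ and $c\in\mathbb Q\setminus\{0\}$.*
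2. *For some $\eta>0$, every function in $\mathcal E_n(f)$ within distance $\eta$ of the family belongs to the family.*

*Thus $t\mapsto\pi_t$ is a homeomorphism of $S$ onto an open and closed subset of $\mathcal E_n(f)$.*

**Corollary 3.2.** *Each of the following occurs in $\mathcal E_n(1/19)$ for a suitable $n$.*

1. *For any given real algebraic number $\alpha$, an isolated function whose breakpoints generate $\mathbb Q(\alpha)$.*
2. *A connected component homeomorphic to a circle in which every function has an irrational breakpoint.*
3. *A connected component homeomorphic to a circle that contains no nonconstant one-parameter family whose breakpoints are rational functions of the parameter.*
4. *A connected component homeomorphic to any given finite connected simplicial complex.*

*Proof.* For (1), cut out $\{\alpha\}$ by its minimal polynomial and an isolating interval. For (2), use $t_1^2+t_2^2=3$, which has no rational point. For (3), use the curve $t_1^4+t_2^4=1$, which has genus $3$. For (4), intersect the standard simplex with the equations $\prod_{i\in I}t_i=0$, one for each non-face $I$. ∎

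*Remark 3.3.* No condition of linear independence over $\mathbb Q$ is involved. The proof shows that all intervals of $\pi_t$ are covered, which is the case treated in [9]. On the other hand, $n$ is very large and the number of slopes depends on $S$. We make no claim about the particular functions found in [8].

## 4 Building minimal functions from teeth and spikes

Let $T$ be a large absolute constant divisible by $10$. We rescale both axes so that
$$u=(380T,\,0),\qquad P=(20T,\,180).$$

Let $C=\{(x,y):y\ge|x|\}$. A *generator* is a set $K=[L(K),R(K)]+C$. The segment is its *tip*, and the left and right endpoints $L(K),R(K)$ are its *ports*. The rest of its boundary consists of a falling and a rising *side*. If the ports coincide, $K$ is a *spike*, and we identify it with its apex. Otherwise $K$ is a *tooth*. The *slope* of a tooth is that of its tip, and will lie in $[-\frac12,\frac12]$.

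The construction depends on a parameter $\varepsilon\to0$. Every generator has a *position* $x$, and its ports lie within $O(\varepsilon)$ of $(x,40)$. We impose the following layout.

- **(L1)** There are eight *frame teeth* $F_1,\dots,F_8$, at positions
$$10T-250,\quad 10T-50,\quad 10T+150,\quad 10T+350,$$
$$20T-140,\quad 20T+140,\quad 100T-35,\quad 100T+5.$$
Their tips are horizontal, and the extended sides of the one at position $x$ meet exactly at $(x,40)$. The tips of $F_2,\dots,F_8$ have equal width, and that of $F_1$ is twice as wide.
- **(L2)** All other positions lie in $[10T+360,\,20T-149]\cup[20T+150,\,100T-39]$. For every multiple $x$ of $10$ in this set there is a horizontal tooth, called a *filler*, with position in $[x,x+1)$.

Let $\Gamma$ be the union of all sets $K_1+\dots+K_h+C+ju$, where $h\ge0$, $j\in\mathbb Z$, and the $K_i$ are generators. It is the epigraph of a periodic subadditive function $g$. Put $H=\{x:g(x)\le90\}$ and
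$$\pi(x)=\begin{cases}g(x),&x\in H,\\ 180-g(20T-x),&x\notin H.\end{cases}$$

**Lemma 4.1.** *For small $\varepsilon$, the function $\pi$ is continuous, piecewise linear and minimal, and $\pi\le g$. Modulo $380T$,*
$$\begin{aligned}H={}&[-90,90]\cup[10T-300,10T-200]\cup[10T-100,10T]\cup[10T+100,10T+200]\\&\cup[10T+300,20T-90]\cup[20T+90,200T-20]\cup[200T,200T+20].\end{aligned}$$

*Proof.* A sum of $h$ generators whose positions add up to $x$ differs by $O(h\varepsilon)$ from $(x,40h)+C$. For frame teeth, its sides lie exactly on those of this cone. For $h\le4$, the distance from $x$ to $20T+380T\mathbb Z$ equals $180-40h$ for
$$F_5,\ \ F_6,\ \ F_1+F_3,\ \ 2F_2,\ \ F_1+F_4,\ \ F_2+F_3,\ \ F_7+3F_8,\ \ 4F_8,$$
and exceeds it by at least $1$ in all other cases. Sums with $h\ge5$ lie above height $180$. Hence $g(20T)=180$, and so $g(x)+g(20T-x)\ge180$. This gives $\pi\le g$.

Only $h\le2$ contributes to $H$, and (L1) and (L2) give the stated intervals. The sets $H$ and $20T-H$ cover $\mathbb R$ and meet only at their boundary points, where $g=90$. So $\pi$ is continuous and symmetric, and $\pi\ge90$ outside $H$.

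Suppose that $x+y+z=20T$ and $\pi(x)+\pi(y)+\pi(z)<180$. Two of the values, say the first two, are below $90$. Then
$$\pi(x)+\pi(y)=g(x)+g(y)\ge g(x+y)\ge\pi(x+y)=180-\pi(z),$$
a contradiction. ∎

From now on, a *sum* means a Minkowski sum of two generators, and its position is the sum of their positions. It is *visible* if its position exceeds $100T+45$.

## 5 Encoding a semialgebraic set by ties

We write ports as $(x,40)+\mu\omega$, where $x$ is the position, $\omega$ is the *offset*, and $\mu$ is a fixed multiple of $\varepsilon$ to be specified. We choose the offsets first and the positions afterwards.

### 5.1 Ties

A *tie* consists of two visible sums $K_1+K_2$ and $K_3+K_4$ with the same position, each containing a tooth, arranged in one of three ways.

- *Crossing.* We have $R(K_1)+R(K_2)=L(K_3)+L(K_4)$, and the teeth in the first sum have smaller slopes than the teeth in the second.
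- *Overlap.* The teeth $K_1,K_3$ have the same slope $\rho$, and $K_2,K_4$ are translates of a tooth of another slope. The edges of slope $\rho$ of the two sums are collinear, and neither contains the other. Together they form one edge of the union of the sums.
- *Nesting.* All four tips have width at most $\mu$, and $L(K_1)+L(K_2)=L(K_3)+L(K_4)+10\mu(-1,1)$. The first sum then lies inside the second and touches it along the falling side. We also use the reflected version, for rising sides.

Each tie will introduce at least two new generators, whose offsets are translated to fit. Unless stated otherwise, a new tooth has constant rational offsets and width at most $\mu$. It receives a nonzero slope in $(-\frac12,\frac12)$ that is used nowhere else and respects the order required by its tie.

### 5.2 The teeth

**Probes and sockets.** Start with the frame teeth and the fillers, with rational offsets and widths at most $\mu$. Add teeth $M_0,M_1,M_2$ with tip vector $\mu(1,-\frac12)$ and teeth $N_0,N_1,N_2$ with tip vector $\mu(1,\frac12)$. We call $M_0$ and $N_0$ the *probes*. For $i=1,2$, the pair $M_i,N_i$ is a *socket*, with $L(N_i)=R(M_i)+(100\mu,0)$. The sockets have positions $\sigma_1=75T$ and $\sigma_2=76T$. The six ports $L(M_i)$ and $R(N_i)$ are *outer*, and all other ports are *inner*.

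For each $M_i$, add two nestings along falling sides, each with three new teeth. In one, $M_i$ belongs to the smaller sum, and in the other to the larger. Add an overlap with $K_1=M_0$, $K_3=M_1$ and two new teeth, the sums being shifted by half a tip. Do the same for the $N_i$, along rising sides.

**Arithmetic.** Introduce unknowns for the intermediate results in the evaluation of the $p_i$. This gives a system of conditions
$$z_0=1,\qquad z_i+z_j=z_l\ \ (l\ne i,j),\qquad z_iz_j=z_l,\qquad z_i\ge0.$$
Its real solutions are parametrized polynomially by $t=(z_1,\dots,z_d)\in S$.

Put $x_i=\delta z_i$, where $\delta>0$ is a small rational number. A product condition becomes $x_ix_j=x_0x_l$. Any product $xy$ can be expressed as $w-x-y$, where $(1+x)(1+y)=1+w$. With further unknowns, we obtain a system of conditions
$$x_0=\delta,\qquad x+y=w,\qquad(1+x)(1+y)=1+w,\qquad x\ge0.\tag{1}$$
Its form does not depend on $\delta$. Its solutions are parametrized polynomially by $S$, and they are $O(\delta)$.

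We translate (1) into conditions on plane vectors. Take short rational vectors $e_1,e_2$ pointing to the right, with slopes $\frac1{10}$ and $\frac2{10}$. Represent an unknown $x$ by the three vectors $xe_1$, $xe_2$, $x(e_1+e_2)$. Three vectors have this form exactly when the third is the sum of the first two and each vector $z$ satisfies $(e+z)\parallel(e+0)$, for $e=e_1,e_2,e_1+e_2$ respectively. Scalar addition becomes vector addition. For each product condition, take a new integer $j\ge2$, put $e=e_1+je_2$, and use
$$(e+xe_1)\parallel(e+we_1+jye_2)\iff(1+x)(1+y)=1+w.$$
Here $we_1+jye_2$ is formed by repeated addition.

For each vector unknown $z=z(t)$, add a *register*. This is a tooth of slope in $(\frac3{10},\frac4{10})$ whose right port is constant and whose left port is displaced by $\mu z$. A *reader* of $z$ is a tooth of slope in $(0,\frac3{10})$ whose left port is constant and whose right port is displaced by $\mu z$. Each reader is linked to its register by a crossing with two new teeth. The conditions are realized as follows.

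- If $z$ is a prescribed constant, both ports of its register count as constant.
- For $z_1+z_2=z_3$, add a crossing between the sum of two new readers of $z_1,z_2$ and the sum of the register of $z_3$ and a new tooth.
- For $(e+z)\parallel(e+\tilde z)$, add readers with tip vectors $\mu(e+z)$ and $\mu(e+\tilde z)$.
- For $x\ge0$, add a reader $K_1$ with tip vector $\mu(1+x)e_1$, and an overlap with three new teeth. Here $K_3$ has tip vector $\mu e_1$, and $K_3+K_4$ is the translate by $\mu e_1$ of the set that $K_1+K_2$ would be at $x=0$. For $0\le x<1$, the union of the two sums does not depend on $x$.

**Pins and seeds.** To *pin* a port means to add a crossing in whose equation it occurs, with three new teeth, called *pins*. Pin every constant inner port of the teeth introduced so far, except those of the probes. Add the spike $A_{00}=(26T,40)$ and pin it twice, once as a left port and once as a right port.

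Finally, for every pin $K$, add two crossings, of the forms
$$R(M_0)+\tilde v=L(K)+v\qquad\text{and}\qquad R(K)+v=L(N_0)+\tilde v.\tag{2}$$
Each has its own two new spikes $v,\tilde v$, called *seeds*. We give the seeds nonnegative vertical offsets.

All slopes above are chosen as for $\delta=0$. We now fix $\delta$ so small that distinct slopes keep their order for all $t\in S$. Teeth that are parallel at $\delta=0$ are parallel for all $t\in S$. The two teeth in one sum of a tie are never parallel.

### 5.3 The positions

Let $D$ be a common denominator of all constant offsets, and put $\mu=D\varepsilon$. Let $B$ be an odd integer such that all seeds lie below height $40+B\varepsilon$. Put $\ell=23T+1$. Take a large even $k$ such that $\ell B$ divides $q=2^k-1$, and set $\varepsilon=\ell/q$. Constants in $O(\varepsilon)$ do not depend on $k$.

The positions that are still open are expressed in *variables* $\xi$, each ranging over the points of $\varepsilon\mathbb Z$ in an interval $[c,c+1)$ with $c\in\mathbb Z$.

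- **(P1)** A tooth not introduced by a tie gets a new variable as its position.
- **(P2)** In a tie with one old generator, at position $x$, its partner gets position $\xi_1+\xi_2-x$. The generators of the other sum get $\xi_1$ and $\xi_2$. Both variables are new.
- **(P3)** In a tie with two old generators, one in each sum, at positions $x$ and $\tilde x$, their partners get $\xi-x$ and $\xi-\tilde x$. The variable $\xi$ is new.

Every generator arises after a bounded number of successive ties. So each position varies by at most an absolute constant, which is small compared with $T$.

We choose the intervals as follows. The fillers obey (L2). The probes are near $75T$, and the other new teeth, apart from pins, are within $2T$ of $75T$. When pinning a port at position $x$, we take $\xi_1,\xi_2$ near $50T+x/3$, so that all pins lie in $(53T,97T)$. We place the two seeds of a tie about symmetrically around $37.5T$, so that they lie in $(26.4T,48.6T)$. All ties are then visible.

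### 5.4 Fixing the seeds by doubling

Put $w_1=(\ell,0)$ and $w_2=(1,B\varepsilon)$. The four spikes $A_{ij}=A_{00}+iw_1+jw_2$, with $i,j\in\{0,1\}$, are the *anchors*. Every seed has the form
$$v_0=A_{00}+s_1w_1+s_2w_2,\qquad s_1,s_2\in\tfrac1q\mathbb Z\cap[0,1).$$
Doubling $(s_1,s_2)$ modulo $1$ produces a periodic *orbit*
$$v_{j+1}=2v_j-A^{(j)},\qquad j\in\mathbb Z/k,$$
where each $A^{(j)}$ is an anchor. Add all the $v_j$ as spikes.

For each $j$, take $i\in\{1,2\}$ with $i\equiv j\pmod 2$ and add the horizontal tooth
$$Q_j=[R(M_i),L(N_i)]+v_j-A^{(j)}+C,$$
called a *plug*. The tip of $Q_j+A^{(j)}$ exactly fills the gap between $M_i+v_j$ and $N_i+v_j$, forming a crossing at each end. In the same way, $Q_j+v_j$ fills the gap between $M_i+v_{j+1}$ and $N_i+v_{j+1}$.

Add one more plug $Q_*=[R(M_1),L(N_1)]+w_1+C$. Then $Q_*+A_{0j}$ fills the gap between $M_1+A_{1j}$ and $N_1+A_{1j}$, for $j=0,1$.

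This completes the list of generators, and (L2) holds. All spikes have positions below $50T$, so no sum of two spikes is visible.

### 5.5 The resulting graph

Call two generators, or two sums, *close* if their positions differ by less than $k\varepsilon$. For large $k$, sums that are not close do not interfere with each other's tips. Sums that differ only by exchanging the halves of a socket are *twins*.

**Lemma 5.1.** *For large $k$, the variables can be chosen so that the following hold, twins being disregarded in (G2)–(G4).*

- **(G1)** *No two generators are close, except the halves of a socket. No sum has position within $k\varepsilon$ of $100T+45$.*
- **(G2)** *The only sums close to a tie are those prescribed above.*
- **(G3)** *A sum that is in no tie is close to no other sum if it contains a register, a reader or a filler, if it consists of two parallel non-horizontal teeth, or if it is $F_7+F_8$ or $2F_8$.*
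- **(G4)** *If a visible sum of a tooth and a spike is in no tie and is close to another sum, then the two are equal as sets, and each is the sum of a plug and a spike.*

The proof is in the Appendix. Fix such a choice, and let $\pi_t$ be the function of Lemma 4.1, with its set $\Gamma_t$.

Up to mirror images, the graph of $\pi_t$ consists of the two *origin edges*, a *generator part*, and a *sum part*. The generator part consists of the tips and the adjacent edges. The sum part consists of the edges that lie on visible sums. An edge is *steep* if its slope is $\pm1$, and *gentle* otherwise. Since no sum of two spikes is visible, the lower end of each steep edge of the sum part lies on a gentle edge.

Write $L_i,R_i$ for the ports of $F_i$. Up to mirror images, the edges that cross height $90$ are
$$\begin{aligned}\text{rising: }&[R_1,P-R_3],\ \ [R_2,P-R_2],\ \ [R_5,P],\ \ [R_7+R_8,\,P+u-2R_8];\\ \text{falling: }&[L_1,P-L_4],\ \ [L_2,P-L_3],\ \ [L_6,P],\ \ [2L_8,\,P+u-2L_8].\end{aligned}\tag{3}$$

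**Observation 5.2.** *The number $n$ of breakpoints of $\pi_t$ does not depend on $t\in S$, and part (1) of Theorem 3.1 holds.*

Indeed, only registers and readers depend on $t$. By (G2) and (G3), a visible sum containing one of them stands alone or belongs to a prescribed crossing or overlap. A twin, if present, is about $100\mu$ away and forms a separate valley. The order of the slopes is constant, so each valley has a constant number of edges. Each moving vertex is a port, a sum of ports, an intersection of two steep lines through such points or through constant points, or a mirror image of one of these. The breakpoints $c_i+ct_i$ come from the registers of $\delta t_ie_1$.

**Lemma 5.3.** *Every additive triple of $\pi_t$ either has a member in the relative interior of the union of the origin edges, or is* regular. *The latter means that it has the form $(X,Y,P-X-Y)$, where $X,Y$ lie in the generator part below height $61$ and $X+Y$ lies in the sum part.*

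*Proof.* The two lowest members $X,Y$ have height at most $90$, so they lie over $H$. Suppose that neither is on an origin edge. Then all three members have height at least $40-O(\varepsilon)$. So $X,Y$ are below height $71$ and lie on generators, and $Z=X+Y$ is a point of the graph that belongs to a sum.

By the layout and (G1), the graph meets the sums only in the sum part and on the two edges at $P$. In the second case, $P-Z$ lies on an origin edge below height $101$, while these edges reach height $140-O(\varepsilon)$. In the first case, $Z$ has height at most $100$, so $X,Y$ are below height $61$. ∎

## 6 Persistence of ties in nearby functions

Fix $t\in S$ and put $\pi=\pi_t$. Let $\pi'$ be a taut minimal function with at most $n$ breakpoints that is sufficiently close to $\pi$.

Near each breakpoint of $\pi$ there must be a breakpoint of $\pi'$, hence exactly one. So the vertices and edges of the two graphs correspond, and corresponding ones are near each other. We mark those of $\pi'$ with a prime. By compactness, every additive triple of $\pi'$ is near one of $\pi$. Let $s^-<0<s^+$ be the slopes of the origin edges of $\pi'$. By subadditivity, all slopes of $\pi'$ lie in $[s^-,s^+]$.

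Call a point $Z$ of the graph of $\pi'$ *generic* if neither $Z$ nor $P-Z$ is a vertex or a sum of two vertices.

**Observation 6.1.** *Let $E$ be an edge of $\pi'$ of slope $\rho\notin\{s^-,s^+\}$. Consider additive triples that contain a generic point $Z\in E$, other than $(0,Z,P-Z)$.*

1. *Such a triple is near a regular triple of $\pi$.*
2. *At each of its other two members, a line of slope $\rho$ locally supports the epigraph. At least one of them is interior to an edge of slope $\rho$.*
3. *The generic points $Z$ for which $Z$ or $P-Z$ belongs to such a triple are dense in $E$.*

*Proof.* A nonzero member on an origin edge would force slope $s^+$ or $s^-$ next to $Z$. So (1) follows from Lemma 5.3. For (2), move $Z$ and another member by opposite horizontal amounts and apply subadditivity. The other two members are not both vertices, because $Z$ is generic. If (3) failed on some arc, a small bump there and the opposite bump on its mirror image would contradict tautness, by (F2). ∎

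**Lemma 6.2.**

1. *On each gentle edge of the sum part of $\pi'$, a dense set of points has the form $X+Y$, where $X,Y$ lie on primed tips and are as in Observation 6.1(2).*
2. *Let $W=R(K_1)+R(K_2)$ be a convex vertex of the sum part of $\pi$, with a gentle edge of slope $\rho$ on its left. Suppose that no other sum containing $W$ has a summand of slope $\rho$. Then $W'=R(K_1)'+R(K_2)'$. The same holds with left and right exchanged. In particular, the equation of every crossing holds for the primed ports.*
3. *Two parallel non-horizontal teeth have parallel primed tips.*
4. *In an overlap, let $E_1$ and $E_2$ be the two collinear edges, each the translate of a tip by a port. Their primed counterparts are collinear and leave no gap between them.*

*Proof.* (1) Apply Observation 6.1 to a point $Z$ of the edge. The two low members of the triple are supported by a line of gentle slope, so they lie on tips. The third member therefore has height near $100$. Since $Z$ has height near $80$, the third member is $P-Z$.

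(2) Let $E'$ be the primed edge, and take $Z=X+Y\in E'$ near $W'$ as in (1). By the hypothesis, $X$ and $Y$ lie on the primed tips of $K_1$ and $K_2$, near their right ports. By the support property, either $X=R(K_1)'$ or that tip is parallel to $E'$. The same holds for $Y$. So $R(K_1)'+R(K_2)'$ lies on the line of $E'$, at or to the right of $Z$. Letting $Z\to W'$, we find that it lies at or to the right of $W'$. It is also in the epigraph and near $W'$. As $W'$ is a convex vertex, the two points coincide.

At a crossing, (G2) allows us to apply this from both sides.

(3) All non-horizontal teeth have positions above $53T$, so the sum of the two teeth is visible. By (G3) and (2), the corresponding edge of $\pi'$ runs from the sum of the primed left ports to the sum of the primed right ports. By (1), one of the two tips is parallel to this edge. Hence so is the other.

(4) By (1) and (G2), the edge of $\pi'$ corresponding to $E_1\cup E_2$ is contained in $E_1'\cup E_2'$. Near one of its ends only $E_1'$ is available, and near the other only $E_2'$. So both lie on its line, and together they cover it. ∎

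## 7 Proving rigidity and extremality

**Proposition 7.1.** *The function $\pi'$ equals $\pi_{t'}$, with corresponding vertices, for some $t'\in S$.*

*Proof.* **Step 1: the constant inner ports move by one affine map.** Let $\Phi$ be the affine map that sends $A_{00},A_{10},A_{01}$ to their primed versions. For a port $Z$, put $\theta(Z)=Z'-\Phi(Z)$. By Lemma 6.2(2), every crossing gives
$$\theta(R(K_1))+\theta(R(K_2))=\theta(L(K_3))+\theta(L(K_4)).$$

The crossings of $Q_*$ give $\theta(A_{11})-\theta(A_{01})=\theta(A_{10})-\theta(A_{00})$, so $\theta$ vanishes on all anchors. The crossings of $Q_j$ then give $\theta(v_{j+1})=2\theta(v_j)$. Since orbits are periodic, $\theta$ vanishes on all spikes.

Put $\alpha=\theta(R(M_0))$ and $\beta=\theta(L(N_0))$. By the crossings (2), $\theta$ equals $\alpha$ on the left port and $\beta$ on the right port of every pin. So $\theta=2\alpha-\beta$ on a pinned right port, and $\theta=2\beta-\alpha$ on a pinned left port. The anchor $A_{00}$ was pinned in both ways, whence $\alpha=\beta=0$. Thus $\theta$ vanishes on the pins, the pinned ports and the inner ports of the probes. It then vanishes on the plugs as well.

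**Step 2: all steep edges have slope $s^+$ or $s^-$ in $\pi'$.** No member of a regular triple has height near $70$ or above $101$. By Observation 6.1(3), the claim therefore holds for the steep edges of the generator part that pass height $70$.

Every other steep edge of the generator part ends at a peak $X$, below height $61$, where the rising side of one generator meets the falling side of the next. Suppose that $(X,Y,P-X-Y)$ is a regular triple of $\pi$, with $Y$ on a generator $K$. Since $X+Y$ is not interior to $\Gamma_t$, the point $Y$ minimizes both $y-x$ and $y+x$ on $K$. So $K$ is a spike and $Y$ is its apex. If $X$ is itself adjacent to a spike, then $X+Y$ lies to the left of the sum part, which is impossible. By Observation 6.1(3), the claim holds for the sides of spikes.

Now suppose that the set $\mathcal F$ of teeth whose rising edge in $\pi'$ has slope less than $s^+$ is nonempty. If $\mathcal F$ contains a tooth that is not a plug, let $\mathcal G$ consist of this tooth alone. Otherwise let $\mathcal G$ consist of the members of $\mathcal F$ whose rising edges have the greatest width. In both cases, call the width of these edges $w$.

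Take a tiny interval $J$ just below $w$. For $K\in\mathcal G$, let $I_K$ be the arc of its rising edge whose horizontal distance from $R(K)'$ lies in $J$. We can choose $J$ so that each translate $I_K+v'$ by a spike either lies on the graph or misses it, and so that all these arcs on the graph consist of generic points. Place the same bump on every $I_K$ and on every translate $I_K+v'$ that lies on the graph. Place the opposite bumps on the mirror images.

We check the additive triples that do not contain $0$. By Observation 6.1(1), neither $P-I_K$ nor $I_K+v'$ meets one. The former is too high. The latter lies above height $79$ and between abscissas $100T$ and $151T$, where regular triples have no members.

A triple through $X\in I_K$ has a second member near the apex of a spike $v$. This member equals $v'$, because the sides of $v$ have slopes $s^\pm$. So the bumps sum to zero over this triple.

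It remains to consider a triple $(X,Y,P-Z)$ with $Z\in I_K+v'$. By Observation 6.1(2), $X$ and $Y$ lie on the closed rising edges of two generators. Since $\pi'$ is sufficiently close to $\pi$, the sum of these generators has its rising side on the same line as $K+v$. This does not happen for two different sums in a crossing, nor for $K+v$ and its twin. By (G2) and (G4), the sum is therefore $\tilde K+\tilde v$, where either $(\tilde K,\tilde v)=(K,v)$, or $K,\tilde K$ are plugs and $R(\tilde K)+\tilde v=R(K)+v$. By Step 1, the latter equation also holds with primes.

As before, the member on $\tilde v$ is its apex. The other member then lies on the rising edge of $\tilde K$, at a horizontal distance in $J$ from its lower end, and this edge is parallel to $I_K$. By the choice of $\mathcal G$ and $J$, we have $\tilde K\in\mathcal G$. So the bumps sum to zero here too. The same argument shows that two of the translated arcs coincide if they meet, so the bumps are well defined.

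By (F2), this contradicts tautness. Falling edges are treated in the same way. Finally, if a steep edge of the sum part had a slope other than $s^\pm$, Observation 6.1 would give a steep edge of the generator part with the same slope. This proves the claim.

**Step 3: $\Phi$ is the identity.** Write $\Phi(Z)=\Psi Z+o$ with $\Psi$ linear. Put $b(x,y)=y-x$ and $b'(x,y)=y-s^+x$. The rising edges in (3) give
$$b(R_1+R_3)=b(2R_2)=b(R_5)=b(P),\qquad b(R_7+3R_8)=b(P+u).$$
By Step 2 and Lemma 6.2(2), the same equations hold with $b'$ and $\Phi(R_i)$ in place of $b$ and $R_i$.

Because $F_1$ is wider than the other frame teeth, $R_1+R_3-2R_2$ is a nonzero multiple of $(1,1)$. The first equation therefore gives $b'\circ\Psi=\kappa b$ for some $\kappa$. The others become
$$\kappa b(P)+2b'(o)=\kappa b(P)+b'(o)=b'(P),\qquad\kappa b(P+u)+4b'(o)=b'(P+u).$$
So $b'(o)=0$ and $b'=\kappa b$. Hence $\kappa=1$, $s^+=1$ and $b\circ\Phi=b$.

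The falling edges in (3) give in the same way $s^-=-1$ and $a\circ\Phi=a$, where $a(x,y)=y+x$. Thus $\Phi$ is the identity.

**Step 4: the outer ports do not move.** Consider a nesting along falling sides. By Lemma 6.2(2), the falling edge of $\pi'$ ends at $L(K_3)'+L(K_4)'$. The point $L(K_1)'+L(K_2)'$ lies in the epigraph, near the interior of this edge. Hence
$$a(L(K_1)'+L(K_2)')\ge a(L(K_3)'+L(K_4)').$$
The two nestings of $M_i$ therefore give $a(L(M_i)')=a(L(M_i))$.

In the overlap of $M_0$ and $M_1$, the right ends of the two collinear edges are distinct points that have not moved. By Lemma 6.2(3,4), all three primed tips of the $M_i$ have slope $-\frac12$. Since $R(M_i)$ has not moved, neither has $L(M_i)$. The argument for the $N_i$ is symmetric.

**Step 5: the remaining ports encode a point of $S$.** By the linking crossings, each reader of $\pi'$ has the same displacement as its register. By parts (2), (3) and (4) of Lemma 6.2, these displacements satisfy the addition, parallelism and sign conditions. So they represent a solution of the system (1). Hence there is $t'\in S$ such that all ports of $\pi'$ are those of $\pi_{t'}$.

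The epigraph of $\pi'$ now contains $\Gamma_{t'}$. Conversely, $\Gamma_{t'}$ contains the origin edges and the generator part of $\pi'$. By Lemma 6.2(1), it contains the gentle edges of the sum part. It also contains the steep ones, because they rise with slope $\pm1$ from endpoints of gentle ones. So $\pi'=\pi_{t'}$ on $H$, and by symmetry everywhere. ∎

*Proof of Theorem 3.1.* Part (1) is Observation 5.2. Part (2) follows from Proposition 7.1 and the compactness of $S$. It remains to show that $\pi=\pi_t$ is extreme.

Let $\varphi$ be a perturbation. Applying (F3) with a short interval at the origin shows that $\varphi$ is affine on every steep edge. By (G3), we may apply (F3) to the tips of any two parallel non-horizontal teeth, possibly equal. We may also apply it to any horizontal tooth together with the filler at $95T$. So $\varphi$ is affine on every tip, with a slope that depends only on the slope of the tip.

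Each gentle edge of the sum part is a finite union of parts of tips translated by ports. By (F1), $\varphi$ is affine on it as well. By symmetry, *every perturbation of $\pi$ is affine on every edge.*

For small $\lambda>0$, the function $\pi'=\pi+\lambda\varphi$ is minimal and has the same breakpoints as $\pi$. If $\psi$ is a perturbation of $\pi'$, then $\psi/2$ is a perturbation of $\pi$, because $\pi$ is the midpoint of $\pi'$ and $\pi-\lambda\varphi$. So $\psi$ is affine between consecutive breakpoints, and $\pi'$ is taut. Proposition 7.1 gives $\pi'=\pi_{t'}$. The breakpoints $c_i+ct_i$ have not moved, so $t'=t$ and $\varphi=0$. ∎

*Remark 7.2.* The families in [9] also treat $f$ as a parameter. If $\pi'$ is allowed a nearby right-hand side, with point $P'$ in place of $P$, then Step 3 yields $o=0$, $\Psi u=u$ and $\Psi P=P'$. Steps 4 and 5 apply after undoing $\Psi$. So varying $f$ can add only the images of our graphs under the shears $(x,y)\mapsto(x+\gamma y,y)$.

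## A Appendix: proof of Lemma 5.1

### A.1 Reduction to labels

Modulo $1$, the position of each generator is an integer linear form in the variables plus a constant. Its *label* is the coefficient vector of this form modulo $q$.

The frame teeth, sockets, anchors and $Q_*$ have label $0$, and we call them *fixed*. Their positions are distinct integers, except that the halves of a socket share one. Since anchors and sockets have integer positions, both $v_j$ and $Q_j$ have $2^j$ times the label of the seed $v_0$. All generators other than these $v_j$ and $Q_j$ are *basic*.

Choose the variables independently and uniformly. Suppose that two sums have different labels. Then some variable $\xi$ has a coefficient $m\not\equiv0\pmod q$ in their difference, and $m$ is a sum of at most $c$ terms $\pm2^j$, for a constant $c$.

Multiplication by $2$ shifts the exponents cyclically modulo $k$. So, up to a unit modulo $q$, we may assume $0<|m|\le c\,2^{k-k/c}$. This bounds $\gcd(m,q)$. Consequently $m\xi$ is uniformly distributed on a subgroup of $\mathbb R/\mathbb Z$ of order at least $2^{k/c}/(2c\ell)$. The probability that the two sums are close is therefore exponentially small in $k$.

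The same estimate applies to two generators with different labels, and to the distance from a sum with nonzero label to the integers. There are $O(k)$ generators, hence $O(k^4)$ bad events, and for large $k$ we can avoid them all. It remains to examine equal labels.

### A.2 Sums of basic generators

We claim:

$(*)$ *Basic generators that are not fixed have distinct nonzero labels. If two different unordered pairs of basic labels have the same sum, they are the labels of the two sums of a tie.*

The coefficients here are bounded, so we may argue over $\mathbb Z$, by induction along the construction. Rule (P1) clearly preserves $(*)$. Under (P2), the new labels have coefficients $(1,0)$, $(0,1)$, $(1,1)$ at $\xi_1,\xi_2$. Comparing these coefficients shows that the only new relation is the tie itself.

Under (P3), a new relation has the form $(\xi-x)+y=(\xi-\tilde x)+\tilde y$ with old labels $y,\tilde y$. Equivalently, $y+\tilde x=\tilde y+x$. In every use of (P3), the labels $x,\tilde x$ are distinct and have not occurred in opposite sums of an earlier tie. So $y=x$ and $\tilde y=\tilde x$, which is again the tie itself. This proves $(*)$.

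Replacing one fixed summand by another changes the position of a sum by a nonzero integer, except for twins. So $(*)$ settles all pairs of basic sums except those made of fixed generators only.

In units of $T$, and up to bounded errors, the anchors lie at $26$ and $49$. The fixed teeth lie at $10,20,75,76,98,100$. The visible sums of fixed generators therefore lie at the following places.

| Summands | Position $/\,T$ |
|---|---|
| anchor at $26$ and a tooth | $101,102,124,126$ |
| anchor at $49$ and a tooth | $124,125,147,149$ |
| two socket halves | $150,151,152$ |
| two of $F_7,F_8$ | $200$ |
| any other two teeth | $108,110,118,120,173,\dots,176,196,198$ |

The coincidences at $124$ are exactly the prescribed ties of $Q_*$. No other sum in the first four rows is close to another sum, apart from twins. No sum of fixed generators lies near $100T+45$.

### A.3 Sums involving an orbit

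Each tie (2) has its own variable, which occurs in no basic label. The labels of its two seeds differ by
$$\Delta=\text{label of the pin}-\text{label of the probe}.$$

The three pins of a pinning tie have coefficients $(1,0)$, $(0,1)$, $(1,1)$ at the two variables of that tie, and these variables occur in no other basic label. The two ties (2) of one pin use different probes. It follows that the vectors $\Delta$ of two different ties are linearly independent modulo $q$. It also follows that a multiple $\pm2^j\Delta$ can be a difference of two basic labels only if $j\equiv0\pmod k$. In that case, $(*)$ shows that the two labels are those of the pin and the probe, since no tie of basic generators contains both.

Now take two sums with equal labels, not both basic, and compare their coefficients at the variables of the ties (2). Modulo $q$, a number $2^i+2^j$ with $i\ne j$ determines $\{i,j\}$, and it is neither zero nor a power of $2$. Together with the preceding paragraph, this shows that either the two sums form a tie (2), or both belong to one of the following lists.

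**(a)** The sums $K+v_j$ and $K+Q_j$, for one basic $K$ that is not fixed. Their positions differ by an integer $o_j$. This integer is near $26T$ or $49T$ if $Q_j$ uses the first socket, and near $27T$ or $50T$ if it uses the second. So they are not close.

**(b)** The sums $v+\tilde v$, $Q+\tilde v$, $v+\tilde Q$ and $Q+\tilde Q$, for two different orbit points $v,\tilde v$ with plugs $Q,\tilde Q$. Only the middle two can be close. This happens only if both plugs use the same socket and the same anchor, and then the two sums are equal as sets.

**(c)** For one orbit point $v_j$, the sums $K+v_j$ and $K+Q_j$ with $K$ fixed, together with $2v_{j-1}$, $v_{j-1}+Q_{j-1}$ and $2Q_{j-1}$. Write $x(K)$ for the position of $K$. Relative to $v_j$, these sums have the integer positions
$$x(K),\qquad x(K)+o_j,\qquad x(A^{(j-1)}),\qquad\sigma,\qquad\sigma+o_{j-1},$$
where $\sigma$ is the position of the socket that $Q_j$ does not use.

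The list of fixed positions shows that $x(K)=x(\tilde K)+o_j$ has only two kinds of solution. In the first, $K$ belongs to the socket of $Q_j$ and $\tilde K=A^{(j)}$, which is a prescribed tie. In the second, $K=Q_*$ and $\tilde K=A^{(j)}+w_1$, and then $Q_*+v_j=\tilde K+Q_j$ as sets.

In particular, the only sums at relative position $\sigma$ are $v_{j-1}+Q_{j-1}$ and the two socket sums whose gap it fills. The sum $2v_{j-1}$ is not visible. The relative position of $2Q_{j-1}$ is at least $101T-2$, which is beyond that of every sum in this list containing a spike.

The sums named in (G3) are basic or belong to case (a). Two generators with equal labels are both fixed or form a pair $v_j,Q_j$. Together with A.2, these cases give (G1)–(G4). ∎
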